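# Minimax Rates and Sharp Central Limit Theorems for the Generalized Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized matrix factor model (GMFM) of Kong and Zhang (2024) describes $T$ matrices of size $p_1\times p_2$ with weakly dependent entries of mixed types. Put $L^2=\min\{p_1p_2,p_1T,p_2T\}$. The maximum likelihood estimator is known to converge at rate $L^{-1}$, and its row loadings are known to be asymptotically normal when $\sqrt{p_2T}/L^2$ vanishes polynomially fast. This article determines how far both statements can be improved. We introduce a coefficient $\kappa$ that measures dependence among entries sharing an index of the longest dimension. Without knowing the dependence structure, we estimate the row loadings at rate $(p_2T)^{-1/2}+\kappa L^{-2}$. The estimator is asymptotically normal whenever $\kappa\sqrt{p_2T}/L^2\to0$, with the same variance as if all other parameters were known. Parallel results hold for the column loadings and the factors. A matching lower bound shows that no estimator can improve the rate or weaken this condition. In particular, if the entries of each matrix are independent, $T$ may be any power of $p_1p_2$, even under unknown serial dependence. The maximum likelihood estimator itself satisfies the same results with $\kappa$ replaced by one.

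## 1 Introduction

Many data sets record the same table repeatedly: indicators by firm, trade flows by pair of countries, or ratings by user and item. Such tables often mix continuous measurements with counts and binary responses. Their three dimensions can also be very unequal, as when a moderate table is observed for a long time. A longer sequence carries more information about the rows and columns, but each new table brings new latent factors. How accurately, then, can the loadings be estimated?

For continuous entries, this question has been studied in linear matrix factor models by Wang et al. (2019), Chen and Fan (2023) and Yu et al. (2022). The projected estimator of Yu et al. estimates the row loadings at rate $(p_2T)^{-1/2}+(p_1p_2)^{-1}+(p_1T)^{-1}$. For very unbalanced matrices with independent noise, the bias of principal components can be removed by deleting or imputing the diagonal of the Gram matrix (Cai et al., 2021; Zhang et al., 2022). These methods rely on the mean having low rank.

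Likelihood theory for nonlinear vector factor models was developed by Chen et al. (2021), Wang (2022) and Liu et al. (2023). More recently, Cui and Xu (2025) treated general identification conditions, and Huang and Gu (2026) obtained rowwise expansions for gradient descent with missing data. These two papers study uncorrected estimators with independent entries. Liu et al. (2026) developed debiased inference for multilayer latent space models by unfolding the data.

The closest work is Kong and Zhang (2024), who introduced the GMFM
$$
x_{ijt}\sim g_{ijt}(\cdot\mid\pi_{ijt}),\qquad \pi_{ijt}=r_i'F_tc_j,\qquad i\le p_1,\ j\le p_2,\ t\le T. \tag{1}
$$
Here $g_{ijt}$ is a known likelihood or quasi-likelihood, $r_i\in\mathbb R^{k_1}$ and $c_j\in\mathbb R^{k_2}$ are loadings, and $F_t$ is a $k_1\times k_2$ factor matrix. Let $N=p_1p_2T$ and $L^2=\min\{p_1p_2,p_1T,p_2T\}$. They assume that the scores have $\xi>14$ moments and that $N^{3/\xi}$ is small relative to $L$. Their Theorem 1 gives the common average rate $L^{-1}$ for loadings and factors. Their Theorem 2 gives a central limit theorem for $\hat r_i$ under the further condition
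$$
\frac{\sqrt{p_2T}}{L^2}\,N^{3/\xi}\to0, \tag{2}
$$
and similarly for $\hat c_j$ and $\hat F_t$. For $p_1=p_2=p$, condition (2) excludes $T\ge p^3$, however light the tails are.

The first contribution of this paper is an estimator that passes this barrier. Its rate for the row loadings is
$$
\frac1{\sqrt{p_2T}}+\frac{\kappa}{L^2}, \tag{3}
$$
and its central limit theorem requires $\kappa\sqrt{p_2T}/L^2\to0$ in place of (2). When $T$ is the longest dimension, the bounded coefficient $\kappa$ measures dependence among entries of the same matrix. Serial dependence does not enter it. If $\kappa=0$, condition (2) disappears.

The second contribution is a matching lower bound. The rate (3) is minimax for every level of $\kappa$, and the condition $\kappa\sqrt{p_2T}/L^2\to0$ is necessary for any estimator to have a centered normal limit throughout the model class.

The third contribution concerns the maximum likelihood estimator (MLE). It attains (3) with $\kappa$ replaced by one, and the factor $N^{3/\xi}$ in (2) can be deleted. It is therefore minimax when $\kappa$ is of constant order, although it can be far from optimal when $\kappa$ is small.

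Our estimator is a generalized jackknife (Schucany et al., 1971) based on random folds of the entries. Jackknife corrections for panel models go back at least to the work extended by Dhaene and Jochmans (2015) and Fernández-Val and Weidner (2016); see also Higgins (2026). Genans and Scornet (2026) combine random deletion with Richardson extrapolation to remove imputation bias. The extrapolation principle is thus borrowed. Our task is to control it for every loading and factor under unknown dependence, and to identify the part of the bias that no method can remove.

We need no more moments than Kong and Zhang, and our balance condition follows from theirs. We do require more derivatives, which all five of their examples possess. We also require summable cumulants, where they require summable covariances and several high-level moment bounds.

Section 2 defines the estimators and states the assumptions. Section 3 gives the rates, limit distributions and lower bounds, and Section 4 concludes. Complete proofs follow in the supplementary material.

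## 2 Methodology and Set Up

### 2.1 Methodology

We use notation that treats rows, columns and times alike, and call these the three *modes*. A *cell* is a triple $a=(i,j,t)$. An *index* $v$ is a single row, column or time, and $v\in a$ means that $v$ is one of the three indices of $a$. Each index has a parameter $\theta_v$, belongs to a mode of size $n_v$, and lies in $m_v=N/n_v$ cells:
$$
(\theta_v,n_v,m_v)=(r_i,\,p_1,\,p_2T),\qquad (c_j,\,p_2,\,p_1T),\qquad (f_t,\,T,\,p_1p_2),
$$
where $f_t=\operatorname{vec}F_t$. The stacked vectors are $r,c,f$, and $R,C$ are the loading matrices.

Put $n_*=\max\{p_1,p_2,T\}$, so that $L^2=N/n_*$ and $n_*\ge L$. Fix a longest mode. A *slice* is the set of $L^2$ cells sharing one index of that mode. If $T$ is longest, the slices are the observed matrices $X_t$.

Write $l_a(\pi)=\log g_a(x_a\mid\pi)$ and $\pi_a(\theta)=r_i'F_tc_j$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Let $\|\theta\|_\infty=\max_v\|\theta_v\|$ and $\Theta=\{\theta:\|\theta\|_\infty\le\mathcal D\}$ for a fixed $\mathcal D$. The identification restrictions are those of Kong and Zhang:
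$$
\frac{R'R}{p_1}=I_{k_1},\qquad \frac{C'C}{p_2}=I_{k_2},\qquad \frac1T\sum_tF_tF_t'\ \text{ and }\ \frac1T\sum_tF_t'F_t\ \text{ are diagonal}. \tag{4}
$$

For nonnegative weights $w=(w_a)$, let $\hat\theta(w)$ maximize $\sum_aw_al_a(\pi_a(\theta))$ over $\Theta$ subject to (4). Order the columns of $R$ and $C$ so that both diagonals in (4) decrease. The MLE $\hat\theta$ corresponds to $w_a\equiv1$.

If some small groups of cells are known to be dependent, the estimator can use this. We partition the cells into known *clusters* of bounded size. Taking each cell as its own cluster is always allowed. Fix an integer $J\ge4$.

**Algorithm 1.**

Step 1 (Splitting). For each $s=1,\dots,J$, assign the clusters independently and uniformly to $s$ folds, independently of the data.

Step 2 (Fitting). For $b=1,\dots,s$, put $w^{s,b}_a=s\,\mathbf 1\{a\text{ is in fold }b\}$ and compute $\hat\theta^{s,b}=\hat\theta(w^{s,b})$. Thus $\hat\theta^{1,1}=\hat\theta$.

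Step 3 (Alignment). In each fit, change the signs of the loading columns so that they have nonnegative inner products with the corresponding columns of $\hat R$ and $\hat C$. Make the compensating changes in the factors.

Step 4 (Extrapolation). Return
$$
\tilde\theta=\sum_{s=1}^J\lambda_s\,\frac1s\sum_{b=1}^s\hat\theta^{s,b},\qquad \lambda_s=(-1)^{s-1}\binom Js. \tag{5}
$$

The $J$th difference of a polynomial of degree less than $J$ vanishes. Hence
$$
\sum_{s=1}^J\lambda_sP(s)=P(0)\qquad\text{whenever }\deg P\le J-1. \tag{6}
$$
Since $E(w_a^{s,b})^d=s^{d-1}$, extrapolating to $s=0$ removes from the bias the terms in which a cluster interacts with itself. In this sense, (5) is a nonlinear version of diagonal deletion.

Column signs are not identified. All results refer to the estimators after the common sign changes that make the diagonals of $\hat R'R^0$ and $\hat C'C^0$ nonnegative, where the superscript $0$ denotes true values.

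### 2.2 Set Up Assumptions

The true parameter $\theta^0$ is treated as nonrandom. The numbers $k_1,k_2,J,\mathcal D$ and $M$ are fixed, and clusters contain at most $M$ cells. The letter $K$ denotes a positive constant that depends only on these numbers and may change between occurrences. We abbreviate "with probability approaching one" as w.p.a.1.

**Assumption 1.** The parameter $\theta^0$ satisfies (4) and $\|\theta^0\|_\infty\le\mathcal D-1$. In each of the two diagonal matrices in (4), the diagonal entries are at least $1/M$ and decrease in steps of at least $1/M$.

This is the boundedness and eigenvalue condition of Kong and Zhang. Next, let $l_a^{(d)}(\pi)$ be the $d$th derivative of $l_a$. We omit the argument when it is $\pi_a^0=\pi_a(\theta^0)$.

**Assumption 2.** For every cell, $El_a^{(1)}=0$. On $[-\mathcal D^3,\mathcal D^3]$, the function $l_a$ has $J+1$ continuous derivatives, with $-l_a^{(2)}(\pi)\ge1/M$ and $|l_a^{(d)}(\pi)|\le M$ for $2\le d\le J+1$.

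The linear, Poisson, probit, logit and Tobit models satisfy Assumption 2 for every $J$, and may be mixed across cells in any way. The likelihood need not be correctly specified.

To describe dependence, define
$$
\gamma(a_1,\dots,a_k)=\max_{1\le d_1,\dots,d_k\le J}\big|\operatorname{cum}\big(l_{a_1}^{(d_1)},\dots,l_{a_k}^{(d_k)}\big)\big|,
$$
where $\operatorname{cum}$ is the joint cumulant and cells may repeat.

**Assumption 3.** For $2\le k\le2J$ and every $a_1$, we have $\sum_{a_2,\dots,a_k}\gamma(a_1,\dots,a_k)\le M$.

This is a weak dependence condition in the style of Brillinger (1981). It involves $2J$ moments and no ordering of the cells. Given bounded moments of that order, it holds under any dependency graph of bounded degree, whether known or not. In the linear model, it also holds for errors obtained from independent innovations by a matrix with bounded absolute row and column sums. For canonical exponential families, it concerns only the cumulants of the $x_a$.

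Only a small part of this dependence affects the rates. Call a tuple of cells *critical* if it lies in one slice but not in one cluster, and put
$$
\kappa=\max_{2\le k\le J}\ \max_{a_1}\sum_{a_2,\dots,a_k}\gamma(a_1,\dots,a_k)\,\mathbf 1\{(a_1,\dots,a_k)\text{ is critical}\}. \tag{7}
$$
Then $0\le\kappa\le M$, and $\kappa$ may vary with the dimensions. If $T$ is longest and the entries of each $X_t$ are independent, then $\kappa=0$ regardless of serial or lead-lag dependence.

**Assumption 4.** $L\to\infty$ and $N^3\le L^{2J+2}$.

Assumption 6 of Kong and Zhang gives $N^3\le L^\xi$ eventually, so it implies Assumption 4 with $J=\lfloor\xi/2\rfloor$. When the three dimensions are comparable, $J=4$ suffices, and only eight moments are used. Any polynomial relation between $N$ and $L$ is covered by a large enough $J$.

Finally, let $z_{av}=\partial\pi_a(\theta^0)/\partial\theta_v$ for $v\in a$. It equals $F_t^0c_j^0$, $F_t^{0\prime}r_i^0$ or $c_j^0\otimes r_i^0$. Define
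$$
S_v=\frac1{m_v}\sum_{a\ni v}l_a^{(1)}z_{av},\qquad \Sigma_v=-\frac1{m_v}\sum_{a\ni v}El_a^{(2)}\,z_{av}z_{av}'.
$$

**Assumption 5.** For the index $v$ under consideration, $n_v\to\infty$, $\Sigma_v\to\bar\Sigma_v$ and $\sqrt{m_v}\,S_v\xrightarrow{d}\mathcal N(0,\Omega_v)$, where $\Omega_v$ is positive definite.

This corresponds to Assumption 5-3 of Kong and Zhang. It is used only for limit distributions.

## 3 Asymptotic Theory

### 3.1 Convergence Rates

We begin with a uniform bound, which places the estimators in the interior of $\Theta$.

**Proposition 1 (Uniform Consistency).** Under Assumptions 1–4,
$$
\|\hat\theta-\theta^0\|_\infty+\|\tilde\theta-\theta^0\|_\infty=O_p\big(n_*^{1/(2J)}/L\big)=o_p(1).
$$

If all parameters except $\theta_v$ were known, the leading term of the estimation error would be $\Sigma_v^{-1}S_v$. The next result bounds the cost of not knowing them.

**Proposition 2 (Expansion).** Under Assumptions 1–4,
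$$
\tilde\theta_v-\theta_v^0=\Sigma_v^{-1}S_v+\epsilon_v+e_v,
$$
where $\max_v\|e_v\|=o_p(N^{-1/2})$ and, for every $v$,
$$
E\|\epsilon_v\|^2\le K\left\{\frac1{m_v}\Big(\frac1{L^2}+\frac1{n_v}\Big)+\frac{\kappa^2}{L^4}\right\}.
$$
The same statement holds for $\hat\theta$ with $\kappa$ replaced by one.

The proof expands each fit to order $J$. The nonlinear terms always have negligible variance, so only their means matter. These means have three sources. Interactions within a cluster are cancelled by (6). Interactions between different slices contribute $O(N^{-1/2})$. The critical tuples contribute $O(\kappa/L^2)$.

**Theorem 1 (Average and Individual Rates).** Under Assumptions 1–4,
$$
\begin{aligned}
\frac1{p_1}\|\tilde r-r^0\|^2&=O_p\Big(\frac1{p_2T}+\frac{\kappa^2}{L^4}\Big),\\
\frac1{p_2}\|\tilde c-c^0\|^2&=O_p\Big(\frac1{p_1T}+\frac{\kappa^2}{L^4}\Big),\\
\frac1{T}\|\tilde f-f^0\|^2&=O_p\Big(\frac1{p_1p_2}+\frac{\kappa^2}{L^4}\Big).
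\end{aligned}
$$
The same three rates hold for each $\|\tilde r_i-r_i^0\|^2$, $\|\tilde c_j-c_j^0\|^2$ and $\|\tilde f_t-f_t^0\|^2$, respectively. All these statements hold for $\hat\theta$ with $\kappa$ replaced by one.

In particular, the MLE of the nonlinear model matches the rate that Yu et al. (2022) obtained in the linear model.

### 3.2 Limit distributions

**Theorem 2 (Individual Limit Distribution).** Let Assumptions 1–5 hold and put $V_v=\bar\Sigma_v^{-1}\Omega_v\bar\Sigma_v^{-1}$. Then
$$
\begin{aligned}
\sqrt{p_2T}\,(\tilde r_i-r_i^0)&\xrightarrow{d}\mathcal N(0,V_i)&&\text{if }\ \kappa\sqrt{p_2T}/L^2\to0,\\
\sqrt{p_1T}\,(\tilde c_j-c_j^0)&\xrightarrow{d}\mathcal N(0,V_j)&&\text{if }\ \kappa\sqrt{p_1T}/L^2\to0,\\
\sqrt{p_1p_2}\,(\tilde f_t-f_t^0)&\xrightarrow{d}\mathcal N(0,V_t)&&\text{if }\ \kappa\sqrt{p_1p_2}/L^2\to0.
\end{aligned}
$$
The same statements hold for $\hat\theta$ with $\kappa$ replaced by one.

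The limiting variances are those of Kong and Zhang, so the splitting costs nothing asymptotically. The table compares the results for the loadings when $p_1=p_2=p\le T$, each under its own assumptions.

| Result | Average rate | Growth condition for normality |
|---|---|---|
| Kong and Zhang, $\hat\theta$ | $p^{-1}$ | $T\,N^{6/\xi}=o(p^3)$ |
| Theorems 1 and 2, $\hat\theta$ | $(pT)^{-1/2}+p^{-2}$ | $T=o(p^3)$ |
| Theorems 1 and 2, $\tilde\theta$ | $(pT)^{-1/2}+\kappa p^{-2}$ | $\kappa^2T=o(p^3)$ |

Our assumptions also allow one dimension to stay fixed. Taking $p_2=k_2=1$ gives the generalized vector factor model. There, the condition $\sqrt T/p_1\to0$, familiar from Bai (2003), becomes $\kappa\sqrt T/p_1\to0$.

**Remark 1.** The correction is needed even for independent entries. Take the linear quasi-likelihood with $k_1=k_2=1$ and $r_i^0=c_j^0=F_t^0=1$. Let the errors be independent centered Gaussians, with variance $2$ in the first row and $1$ elsewhere, and let $T=(p_1p_2)^3$. Appendix E shows that
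$$
\hat r_1-\hat r_2=\frac{1+o_p(1)}{p_1p_2}.
$$
Hence the MLE is not $\sqrt{p_2T}$-consistent. The estimator $\tilde r$ is, since $\kappa=0$.

For feasible inference, let $\tilde\Sigma_v$ and $\tilde\Omega_v$ be the averages over $a\ni v$ of $-l_a^{(2)}z_{av}z_{av}'$ and $(l_a^{(1)})^2z_{av}z_{av}'$, evaluated at $\tilde\theta$ instead of $\theta^0$.

**Corollary 1.** Suppose that Assumptions 1–5 hold, that $\kappa\sqrt{m_v}/L^2\to0$, and that the scores $l_a^{(1)}$, $a\ni v$, are uncorrelated. Then
$$
\sqrt{m_v}\,\big(\tilde\Sigma_v^{-1}\tilde\Omega_v\tilde\Sigma_v^{-1}\big)^{-1/2}(\tilde\theta_v-\theta_v^0)\xrightarrow{d}\mathcal N(0,I).
$$

### 3.3 Optimality of the rates and growth conditions

A lower bound over all GMFMs follows from a lower bound in one submodel. Take $k_1=k_2=1$, $\mathcal D\ge3$ and $A=2\mathcal D^3$. Let the entries be binary, with
$$
g_a(x\mid\pi)=\tfrac12\big(1+x\pi/A^2\big),\qquad x\in\{-A,A\}. \tag{8}
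$$
Since $Ex_a=\pi_a^0$, this is also a linear matrix factor model.

For $\kappa_0\in[0,1]$, let $\mathcal M(\kappa_0)$ be the class of laws with marginals (8) that satisfy Assumptions 1–3 and $\kappa\le\kappa_0$. Here $M$ is a sufficiently large fixed constant. The likelihood is correctly specified for every entry throughout this class.

**Theorem 3 (Lower Bounds).** Suppose that $T\ge p_1,p_2\ge2$ and $T\to\infty$. For every estimator $\check\theta$, possibly randomized and possibly using $\kappa_0$, the following hold.

(i) For all large $T$,
$$
\sup_{\mathcal M(\kappa_0)}P\left\{\min_\pm\frac1{p_1}\|\check r\pm r^0\|^2\ge\frac1K\Big(\frac1{p_2T}+\frac{\kappa_0^2}{L^4}\Big)\right\}\ge\frac18 .
$$
The corresponding bounds hold for $\check c$ and $\check f$ with the rates of Theorem 1.

(ii) For each $i$, there are a law in $\mathcal M(\kappa_0)$ with $r_i^0\ge1/2$ and a sign $\varsigma$ such that
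$$
P\Big\{\varsigma\big(|\check r_i|-r_i^0\big)\ge\frac{\kappa_0}{KL^2}\Big\}\ge\frac12-o(1).
$$

By part (i), $\tilde\theta$ attains the minimax rates for all $\kappa_0$ simultaneously under Assumption 4. Part (ii) rules out a centered normal limit at rate $\sqrt{p_2T}$ throughout $\mathcal M(\kappa_0)$ unless $\kappa_0\sqrt{p_2T}/L^2\to0$. The growth condition of Theorem 2 is therefore necessary as well as sufficient. These are worst-case statements, and they do not exclude faster rates for particular likelihood families.

## 4 Conclusion

We have determined the minimax rates for the loadings and factors of the GMFM under unknown weak dependence, together with the exact growth condition for asymptotic normality. Apart from the usual parametric term, the only unavoidable error is $\kappa/L^2$, which comes from dependence within slices. A fixed number of likelihood fits attains this bound. As in Kong and Zhang, the theory concerns global maximizers with strong factors. Extending it to weak factors and to the output of specific algorithms remains open.

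## Supplementary Material

### A. The population Hessian

Define
$$
\langle x,y\rangle=\sum_v\frac{x_v'y_v}{n_v},\qquad \|y\|_q^q=\sum_v\frac{\|y_v\|^q}{n_v}\quad(q=1,2).
$$
Then $\|y\|_1\le\sqrt3\|y\|_2\le3\|y\|_\infty$. Counting cells gives, for every $v$,
$$
\frac1{m_v}\sum_{a\ni v}\ \sum_{u\in a,\,u\ne v}\|y_u\|^q\le\|y\|_q^q . \tag{A.1}
$$

In Appendices A–D we fix one fit and write $w=w^{s,b}$. Thus $0\le w_a\le J$ and $Ew_a=1$.

Let $h(\theta)$ list the entries of $R'R/p_1-I$ and $C'C/p_2-I$, together with the off-diagonal entries of the other two matrices in (4). We can write $h=N^{-1}\sum_ah_a$, where $h_a$ is a fixed vector of quadratic polynomials in $(\theta_v)_{v\in a}$. Following Wang (2022) and Kong and Zhang, we study a penalized criterion:
$$
Q(\theta)=\frac1N\sum_aw_al_a(\pi_a(\theta))-\frac12\|h(\theta)\|^2 .
$$
Its gradient $G$ with respect to $\langle\cdot,\cdot\rangle$ has blocks
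$$
G_v(\theta)=\frac1{m_v}\sum_{a\ni v}\Big\{w_al_a^{(1)}(\pi_a(\theta))\,\partial_v\pi_a(\theta)-\partial_vh_a(\theta)'\,\frac1N\sum_{a'}h_{a'}(\theta)\Big\}. \tag{A.2}
$$
Put $\bar G=EG$, $Z=G-\bar G$ and $H=-D\bar G(\theta^0)$, where $D$ denotes differentiation in $\theta$. Then $\bar G(\theta^0)=0$. Neither $\bar G$ nor $H$ depends on $s$.

A *relabeling* is a signed permutation of the columns of $R$ and of $C$, with the compensating change in the $F_t$. Relabelings preserve $Q$ and $\Theta$. Let $\Delta(\theta)^2=N^{-1}\sum_a(\pi_a(\theta)-\pi_a^0)^2$.

**Lemma A.1.** Every $\theta\in\Theta$ has a relabeling for which $\|\theta-\theta^0\|_2\le K\{\Delta(\theta)+\|h(\theta)\|\}$.

*Proof.* Put $\varepsilon=\Delta(\theta)+\|h(\theta)\|$. Since $\Theta$ is bounded, we may assume that $\varepsilon$ is small. Let $\Pi_t=RF_tC'$ and $\Gamma(\theta)=N^{-1}\sum_t\Pi_t\Pi_t'$. By Cauchy–Schwarz, $\|\Gamma(\theta)-\Gamma(\theta^0)\|\le K\varepsilon$.

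Let $O=R(R'R)^{-1/2}$, and let $\Lambda$ be the diagonal part of $T^{-1}\sum_tF_tF_t'$, permuted into decreasing order. The definition of $h$ gives
$$
\|O-R/\sqrt{p_1}\|\le K\varepsilon,\qquad \|\Gamma(\theta)-O\Lambda O'\|\le K\varepsilon .
$$
The columns of $R^0/\sqrt{p_1}$ are the leading eigenvectors of $\Gamma(\theta^0)$, with eigenvalue gaps at least $1/M$. By the Davis–Kahan theorem (Yu et al., 2015, Corollary 1), a symmetric perturbation of norm $\delta$ moves each of them, suitably signed, by at most $2^{3/2}M\delta$. Hence $\|R-R^0\|_F/\sqrt{p_1}\le K\varepsilon$ after relabeling. The same argument applies to $C$.

It follows that, uniformly in $t$,
$$
(p_1p_2)^{-1}R^{0\prime}(\Pi_t-\Pi_t^0)C^0=F_t-F_t^0+O(\varepsilon).
$$
The squared Frobenius norm of the left side, averaged over $t$, is at most $\Delta(\theta)^2$. ∎

Let $\Sigma$ be the block diagonal operator with blocks $\Sigma_v$. By (4) and Assumption 1,
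$$
m_v^{-1}\sum_{a\ni v}z_{av}z_{av}'\succeq I/K, \tag{A.3}
$$
so $\|\Sigma_v^{-1}\|\le K$.

**Lemma A.2.** For all $y$, we have $\langle y,Hy\rangle\ge\|y\|_2^2/K$ and $\|(H^{-1}-\Sigma^{-1})y\|_\infty\le K\|y\|_1$.

*Proof.* Since $El_a^{(1)}=0$ and $h(\theta^0)=0$,
$$
\langle y,Hy\rangle=-\frac1N\sum_aEl_a^{(2)}\,(D\pi_a[y])^2+\|Dh[y]\|^2,
$$
with derivatives taken at $\theta^0$. Apply Lemma A.1 to $\theta^0+\tau y$ and let $\tau\to0$ with the dimensions fixed. The relabeling is eventually the identity, because every other relabeling moves $\theta^0$. Dividing by $\tau$ gives the first claim.

Put $H_1=H-\Sigma$. By (A.1) and (A.2), $\|H_1y\|_\infty\le K\|y\|_1$. Moreover,
$$
H^{-1}-\Sigma^{-1}=-\Sigma^{-1}H_1\Sigma^{-1}+\Sigma^{-1}H_1H^{-1}H_1\Sigma^{-1}.
$$
The operator $\Sigma^{-1}$ is bounded in all three norms. The first claim gives $\|H^{-1}x\|_1\le K\|x\|_\infty$. These bounds yield the second claim. ∎

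### B. Cumulant bounds

We use two standard identities (Leonov and Shiryaev, 1959).

- The expectation of a product is the sum, over all partitions of its factors, of the product of the cumulants of the blocks.
- The joint cumulant of several products is the same sum, restricted to partitions whose blocks connect all the products.

The *size* of a nonnegative function of several cells is the largest value obtained by fixing one argument and summing over the others. Thus Assumption 3 says that $\gamma$ has size at most $M$.

**Lemma B.1.** Suppose that several nonnegative functions are connected through shared arguments. Then the size of their product is at most the product of their sizes.

*Proof.* Fix one argument. Order the functions so that the first contains this argument and each later one shares an argument with an earlier one. In reverse order, sum each function over the arguments it introduces. At least one of its arguments remains fixed, so each sum is at most its size. ∎

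Define the centered variables
$$
Y_{a,0}=w_a-1,\qquad Y_{a,d}=w_al_a^{(d)}-El_a^{(d)}\quad(1\le d\le J).
$$

**Lemma B.2.**

(a) For $2\le k\le2J$, the function $|\operatorname{cum}(Y_{a_1,d_1},\dots,Y_{a_k,d_k})|$ has size at most $K$.

(b) For $2\le k\le J$, its restriction to critical tuples has size at most $K\kappa$.

(c) The absolute cumulants of orders $2,\dots,J$ of the variables $(l_a^{(1)})^2$ have size at most $K$.

*Proof.* Apply the second identity to the products $w_al_a^{(d)}$, reading the second factor as $1$ when $d=0$. The weights are independent of the data, so each nonzero block contains only weights or only data variables. Cumulants of weights are bounded and vanish unless their cells lie in one cluster, so they have size at most $K$. Cumulants of data variables have size at most $K$ by Assumptions 2 and 3. Lemma B.1 gives (a).

Now consider a nonzero term for a critical tuple. If every block lay in one cluster, connectedness would put the whole tuple in one cluster. Hence some block of data variables is itself critical. Restricted to critical tuples, that factor has size at most $\kappa$, which gives (b).

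Part (c) follows as (a) does, using the products $l_a^{(1)}l_a^{(1)}$. ∎

**Lemma B.3.**

(a) For bounded nonrandom coefficients $\beta_{av}$ and $0\le d\le J$,
$$
\max_v\Big|\frac1{m_v}\sum_{a\ni v}\beta_{av}Y_{a,d}\Big|=O_p(n_*^{1/(2J)}/L)=o_p(1).
$$

(b) W.p.a.1, $\max_vm_v^{-1}\sum_{a\ni v}(l_a^{(1)})^2\le K$.

(c) There is a random variable $\mu=o_p(1)$ such that, for $d=0,1,2$ and every array $(\beta_a)$ that is a sum of boundedly many rank-one arrays,
$$
\Big|\frac1N\sum_aY_{a,d}\beta_a\Big|\le K\mu\Big(\frac1N\sum_a\beta_a^2\Big)^{1/2}.
$$

*Proof.* Assumption 4 implies
$$
n_*/L^{J-1}=N/L^{J+1}\le N^{-1/2}. \tag{B.1}
$$
Expand the $q$th moment of the sum in (a) in cumulants, for even $q\le2J$. A nonzero partition has at most $q/2$ blocks, each contributing at most $Km_v$. The $q$th moment of the average is therefore at most $KL^{-q}$. Taking $q=2J$ and a union bound over at most $3n_*$ indices proves (a).

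For (b), apply the same argument to $(l_a^{(1)})^2-E(l_a^{(1)})^2$, with $q$ the even member of $\{J-1,J\}$, and use (B.1).

For (c), unfold $(Y_{a,d})$ into an $n_*\times L^2$ matrix $\mathbf Y$ whose rows are the slices. Then
$$
E\|\mathbf Y\|^4\le\sum_{u,u',e,e'}E\,\mathbf Y_{ue}\mathbf Y_{u'e}\mathbf Y_{u'e'}\mathbf Y_{ue'}.
$$
The fourth cumulant contributes at most $KN$. The three pairings contribute at most $KNL^2$, $KNn_*$ and $KN$. Therefore
$$
E\big(\|\mathbf Y\|/\sqrt N\big)^4\le K(1/n_*+1/L^2)\to0 .
$$
Let $\mu$ be the maximum of $\|\mathbf Y\|/\sqrt N$ over $d=0,1,2$. The unfolding of $\beta$ has bounded rank, so its nuclear norm is at most $K$ times its Frobenius norm. This proves (c). ∎

### C. Consistency and stability

On $\Theta$, the derivatives of $l_a(\pi_a(\theta))$ of orders $1,\dots,J+1$ are bounded by $K(1+|l_a^{(1)}|)$. On the event in Lemma B.3(b), formulas (A.1), (A.2) and Cauchy–Schwarz therefore give, uniformly over $\theta\in\Theta$,
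$$
\|D^dG(\theta)[y_1,\dots,y_d]\|_\infty\le K\prod_{e=1}^d\|y_e\|_\infty\qquad(1\le d\le J), \tag{C.1}
$$
$$
|\langle y,\{DG(\theta)-DG(\theta^0)\}y\rangle|\le K\|\theta-\theta^0\|_\infty\|y\|_2^2, \tag{C.2}
$$
$$
\|(DG(\theta)y)_v\|\le K\|y\|_2\qquad\text{if }y_v=0. \tag{C.3}
$$
The same bounds hold for $\bar G$, for $Z$, and for the likelihood part of $G$ alone.

**Lemma C.1.** After relabeling, $\|\hat\theta(w)-\theta^0\|_\infty=o_p(1)$. Moreover, $G(\hat\theta(w))=0$ w.p.a.1.

*Proof.* Let $\theta$ be any maximizer of $Q$ over $\Theta$, and put $\beta_a=\pi_a(\theta)-\pi_a^0$. Assumption 2 gives
$$
0\le Q(\theta)-Q(\theta^0)\le\frac1N\sum_aY_{a,1}\beta_a-\frac1{2MN}\sum_a(1+Y_{a,0})\beta_a^2-\frac12\|h(\theta)\|^2 .
$$
The arrays $(\beta_a)$ and $(\beta_a^2)$ are bounded and are sums of boundedly many rank-one arrays. Lemma B.3(c) thus gives $\Delta(\theta)^2+\|h(\theta)\|^2\le K\mu$. By Lemma A.1, after relabeling, $\delta=\theta-\theta^0$ satisfies $\|\delta\|_2=o_p(1)$.

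Moving a single block $\theta_v$ toward $\theta_v^0$ keeps $\theta$ in $\Theta$, so $G_v(\theta)'\delta_v\ge0$. The penalty part of $G_v(\theta)$ is $O(\|h(\theta)\|)$. In the likelihood part, resetting all blocks other than $v$ to their true values causes a change of at most $K\|\delta\|_2$, by (C.3). Hence, uniformly in $v$,
$$
\begin{aligned}
0&\le\frac1{m_v}\sum_{a\ni v}w_a\,l_a^{(1)}(\pi_a^0+z_{av}'\delta_v)\,z_{av}'\delta_v+o_p(1)\|\delta_v\|\\
&\le\{\|Z_v(\theta^0)\|+o_p(1)\}\|\delta_v\|-\frac1{Mm_v}\sum_{a\ni v}w_a(z_{av}'\delta_v)^2 .
\end{aligned}
$$
Lemma B.3(a) and (A.3) give $\|\delta\|_\infty=o_p(1)$. Thus $\theta$ is interior and $G(\theta)=0$ w.p.a.1.

It remains to connect $\theta$ with the constrained estimator. Orthonormalize $R/\sqrt{p_1}$ and $C/\sqrt{p_2}$, and rotate them to diagonalize the two factor matrices in (4), compensating in the $F_t$. By consistency and the eigenvalue gaps, these transformations can be taken to be $I+o_p(1)$. The resulting point lies in $\Theta$ w.p.a.1, has the same likelihood as $\theta$, and satisfies $h=0$. Maximality forces $h(\theta)=0$. So the constrained and penalized problems have the same solutions w.p.a.1. ∎

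The lemma applies to each of the finitely many fits in Algorithm 1. The ordering and sign conventions of Section 2.1 therefore select the consistent relabeling in all of them w.p.a.1.

**Lemma C.2.** There is a constant $\eta>0$ such that, w.p.a.1,
$$
\|\theta-\theta^*\|_\infty\le K\|G(\theta)-G(\theta^*)\|_\infty
$$
for all $\theta,\theta^*$ within $\|\cdot\|_\infty$-distance $\eta$ of $\theta^0$.

*Proof.* We have
$$
\langle x,DZ(\theta^0)y\rangle=\frac1N\sum_a\big\{Y_{a,2}\,D\pi_a[x]\,D\pi_a[y]+Y_{a,1}\,D^2\pi_a[x,y]\big\}.
$$
If $x$ and $y$ are supported on different modes, Lemma B.3(c) bounds this by $K\mu\|x\|_2\|y\|_2$. Within a mode, the operator is block diagonal with blocks $m_v^{-1}\sum_{a\ni v}Y_{a,2}z_{av}z_{av}'$. These are uniformly $o_p(1)$ by Lemma B.3(a). Hence the operator norm of $DZ(\theta^0)$ with respect to $\|\cdot\|_2$ is $o_p(1)$.

Let $H^*$ be the average of $-DG$ over the segment from $\theta$ to $\theta^*$, and put $y=\theta-\theta^*$. Then $H^*y=G(\theta^*)-G(\theta)$. For small $\eta$, Lemma A.2 and (C.2) give $H^*\succeq I/K$ w.p.a.1. Consequently $\|y\|_2\le K\|H^*y\|_\infty$.

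The diagonal blocks of $H^*$ are also bounded below by $I/K$. By (C.3),
$$
\|y_v\|\le K\|(H^*y)_v\|+K\|y\|_2 ,
$$
which completes the proof. ∎

### D. Higher-order expansion

Formally solve $\bar G(\theta^0+\delta)+\zeta Z(\theta^0+\delta)=0$ by a series $\delta=\sum_k\zeta^kU_k$. This leads us to define $U_1=H^{-1}Z(\theta^0)$ and, for $2\le k\le J$,
$$
\begin{aligned}
HU_k={}&\sum_{d=2}^k\frac1{d!}\sum_{\nu_1+\dots+\nu_d=k}D^d\bar G(\theta^0)[U_{\nu_1},\dots,U_{\nu_d}]\\
&+\sum_{d=1}^{k-1}\frac1{d!}\sum_{\nu_1+\dots+\nu_d=k-1}D^dZ(\theta^0)[U_{\nu_1},\dots,U_{\nu_d}],
\end{aligned} \tag{D.1}
$$
where all $\nu_e\ge1$. Only these finitely many terms are used.

To bound their coefficients, put
$$
W(v,a)=\frac{\mathbf 1\{v\in a\}}{m_v}+\frac1N,\qquad W(a,a')=\sum_{v\in a}W(v,a').
$$
The function $W(a,a')$ is symmetric, and
$$
\sum_aW(v,a)=2,\quad \sum_{a'}W(a,a')=6,\quad W(v,a)\le\frac2{m_v},\quad W(a,a')\le\frac6{L^2}. \tag{D.2}
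$$
Outside the chosen longest mode, $n_v\le\sqrt N$ and hence $m_v\ge\sqrt N$. Therefore
$$
W(a,a')\le5N^{-1/2}\qquad\text{if }a\text{ and }a'\text{ lie in different slices}. \tag{D.3}
$$

Consider a finite tree with root $o$ and a set $\mathcal R$ of $k$ marked vertices. Each marked vertex $x$ has a label $d_x\in\{1,\dots,J\}$, and at least one label equals $1$. A *tree sum of order $k$ at $v$* is a variable
$$
X=\sum_{\mathbf a}\beta(\mathbf a)\prod_{x\in\mathcal R}Y_{a_x,d_x},\qquad |\beta(\mathbf a)|\le K\,W(v,a_o)\prod_{\text{edges }xy}W(a_x,a_y). \tag{D.4}
$$
The sum runs over all assignments $\mathbf a$ of cells to vertices. The coefficients $\beta(\mathbf a)$ are nonrandom and do not depend on $s$.

**Lemma D.1.** For $k\le J$, every coordinate of $U_{k,v}$ is a sum of tree sums of order $k$ at $v$. The trees come from a finite list that does not depend on $v$ or on $(p_1,p_2,T)$.

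*Proof.* Suppose that $y$ is supported on the indices of one cell $a$, with $\|y_u\|\le K/m_u$. Then $\|y\|_1\le K/N$, and Lemma A.2 gives
$$
\|(H^{-1}y)_v\|\le K\,W(v,a). \tag{D.5}
$$
Since $Z_u(\theta^0)=m_u^{-1}\sum_{a\ni u}Y_{a,1}z_{au}$, the claim holds for $k=1$ with a single marked vertex of label $1$.

For the induction step, differentiate (A.2). The likelihood part of each term in (D.1) is a sum over cells $a$ of boundedly many products of three factors:

- a nonrandom vector $y$ of the above kind;
- either the bounded constant $El_a^{(e)}$, for a $\bar G$ term, or $Y_{a,e}$ with $1\le e\le k$, for a $Z$ term;
- one coordinate of each of $U_{\nu_1},\dots,U_{\nu_d}$, taken at indices of $a$.

Apply $H^{-1}$ and use (D.5). Create a new root carrying the cell $a$, and mark it with label $e$ in the case of a $Z$ term. Join it to the roots of the trees for $U_{\nu_1},\dots,U_{\nu_d}$. The bound (D.4) holds because $W(u,a')\le W(a,a')$ for $u\in a$.

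The penalty part is nonrandom and contains an additional average over a cell $a'$. Represent $a'$ by a second unmarked vertex joined to the root, using $1/N\le W(a,a')$. Attach each subtree to whichever of the two vertices supplies its index. In every case there are exactly $k$ marked vertices, and one of them has label $1$. ∎

**Lemma D.2.** Let $X$ be one of these tree sums, of order $k\le J$ at $v$. Write $E_s$ for expectation when there are $s$ folds. Then:

(a) $|E_sX^q|\le KL^{-qk}$ for every positive integer $q$ with $qk\le2J$;

(b) $\operatorname{Var}_s(X)\le Km_v^{-1}L^{-2(k-1)}$;

(c) $\big|\sum_{s=1}^J\lambda_sE_sX\big|\le K(\kappa L^{-2}+N^{-1/2})$.

*Proof.* (a) Take $q$ copies of the tree. Join their roots to one fixed extra vertex representing $v$, by edges with weights $W(v,\cdot)$. The result is again a tree. Expand the expectation of the $qk$ marked variables in cumulants. Since these variables are centered, only partitions $\mathcal P$ without singletons occur.

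Fix $\mathcal P$ and contract each block to a point. This gives a connected multigraph, and any spanning tree of it omits exactly
$$
\sum_{B\in\mathcal P}(|B|-1)\ge qk/2
$$
edges. Bound each omitted edge by its maximum, which is at most $6/L^2$ by (D.2). The remaining edges and the cumulant factors still connect every vertex to the fixed one. By (D.2), Lemma B.2(a) and the argument of Lemma B.1, their product has total sum at most $K$. This proves (a).

We will also use the following fact: if an edge lies on a cycle of the contracted multigraph, the spanning tree can be chosen to omit it.

(b) Take $q=2$. In the variance, only partitions with a block meeting both copies remain. The edge from the fixed vertex to the second root then lies on a cycle. Omit this edge and bound it by $2/m_v$. At least $k-1$ further edges are omitted, which gives (b).

(c) Let $E_s^\circ$ denote expectation when the data in different clusters are made independent, with the law within each cluster unchanged. We first show that
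$$
\sum_s\lambda_sE_s^\circ X=0. \tag{D.6}
$$
Expand the product in (D.4) using $Y_{a,d}=w_al_a^{(d)}-El_a^{(d)}$. Because $El_a^{(1)}=0$, each nonzero term is a constant times $\prod_{x\in\mathcal R'}w_{a_x}l_{a_x}^{(d_x)}$, where $\mathcal R'\subseteq\mathcal R$ contains a vertex with label $1$. If these cells meet exactly $e$ clusters, the product has expectation
$$
s^{|\mathcal R'|-e}\,E^\circ\prod_{x\in\mathcal R'}l_{a_x}^{(d_x)} .
$$
When $e=|\mathcal R'|$, the factors are independent and one has mean zero, so the term vanishes. Otherwise the exponent of $s$ lies between $1$ and $J-1$. Thus (6) gives (D.6).

Next compare the cumulant expansions of $E_sX$ and $E_s^\circ X$. Under $E_s^\circ$, a cumulant is unchanged if its cells lie in one cluster, and is zero otherwise. The difference therefore consists of the terms in which the cells of some block $B$ are not in one cluster. There are boundedly many choices of the partition and of $B$, and two cases.

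*The cells of $B$ lie in one slice.* They then form a critical tuple, so this factor has size at most $K\kappa$ by Lemma B.2(b). At least one edge is omitted in the argument for (a). These terms sum to at most $K\kappa/L^2$ in absolute value.

*Two cells of $B$ lie in different slices.* The path between the two corresponding vertices in the original tree then contains an edge whose end cells lie in different slices. There are boundedly many choices for this edge. It lies on a cycle after contraction, because the ends of the path are identified. Omit it and bound it by (D.3). These terms sum to at most $KN^{-1/2}$ in absolute value.

Hence $|E_sX-E_s^\circ X|\le K(\kappa L^{-2}+N^{-1/2})$ for every $s\le J$. Together with (D.6), this proves (c). ∎

**Lemma D.3.** We have $\big\|\hat\theta(w)-\theta^0-\sum_{k=1}^JU_k\big\|_\infty=o_p(N^{-1/2})$.

*Proof.* Put $\rho=n_*^{1/J}/L$. By (B.1), $\rho^J\le N^{-1/2}/L$, and in particular $\rho\to0$. Apply Lemma D.2(a) with the even integer $q=2\lfloor J/k\rfloor\ge J/k$. A union bound over $v$ gives
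$$
\|U_k\|_\infty=O_p(n_*^{1/q}L^{-k})=O_p(\rho^k).
$$

Let $\delta=\sum_{k\le J}U_k$. Taylor's formula and (C.1) give, in $\|\cdot\|_\infty$,
$$
G(\theta^0+\delta)=\sum_{d=1}^{J}\frac1{d!}D^d\bar G(\theta^0)[\delta,\dots,\delta]+\sum_{d=0}^{J-1}\frac1{d!}D^dZ(\theta^0)[\delta,\dots,\delta]+O_p(\rho^J).
$$
Here the term with $d=J$ may be included because it is itself $O_p(\rho^J)$.

Expand by multilinearity. By (D.1), the $\bar G$ terms with $\nu_1+\dots+\nu_d\le J$ cancel the $Z$ terms with $\nu_1+\dots+\nu_d\le J-1$. Every remaining term has $\nu_1+\dots+\nu_d\ge J$, and is $O_p(\rho^J)$ by (C.1). Hence $\|G(\theta^0+\delta)\|_\infty=O_p(\rho^J)$. Lemmas C.1 and C.2 finish the proof. ∎

### E. Proofs for Sections 3.1 and 3.2

**Proof of Proposition 1.** Lemmas C.1 and C.2 give $\|\hat\theta(w)-\theta^0\|_\infty\le K\|Z(\theta^0)\|_\infty$ w.p.a.1. Lemma B.3(a) then gives the rate for each fit. It carries over to $\tilde\theta$, because $\sum_s\lambda_s=1$ and the number of fits is fixed. ∎

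**Proof of Proposition 2.** For every cell, $s^{-1}\sum_bw_a^{s,b}=1$. The terms $U_1$ in (5) therefore combine to exactly $H^{-1}S$, where $S=(S_v)$. By Lemma D.3, the expansion holds with
$$
\epsilon_v=\big((H^{-1}-\Sigma^{-1})S\big)_v+\sum_{k=2}^J\sum_{s=1}^J\frac{\lambda_s}s\sum_{b=1}^sU_{k,v}^{s,b}.
$$
By Lemma A.2, the first term equals $\sum_a\beta_al_a^{(1)}$ with nonrandom $\|\beta_a\|\le K/N$. By Assumption 3, its second moment is at most $K/N$.

By Lemmas D.1 and D.2, each coordinate of the second term has variance at most $K/(m_vL^2)$, and its mean is at most $K(\kappa L^{-2}+N^{-1/2})$ in absolute value. Since $N=m_vn_v$, the stated bound follows.

For $\hat\theta$, use only the fit with $s=1$. Lemma D.2(a) with $q=1$ bounds the means of the terms with $k\ge2$ by $KL^{-2}$. ∎

**Proof of Theorems 1 and 2.** Assumption 3 gives $E\|S_v\|^2\le K/m_v$. Thus
$$
E\|\Sigma_v^{-1}S_v+\epsilon_v\|^2\le K\big(1/m_v+\kappa^2/L^4\big)
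$$
uniformly in $v$. Markov's inequality, applied to one index or to the average over a mode, proves Theorem 1.

Under the conditions of Theorem 2, Proposition 2 gives $\sqrt{m_v}(\epsilon_v+e_v)=o_p(1)$. Assumption 5 and Slutsky's lemma complete the proof. The same arguments apply to $\hat\theta$. ∎

**Proof of Corollary 1.** By Proposition 1 and Lemma B.3(b), evaluating $\tilde\Sigma_v$ and $\tilde\Omega_v$ at $\theta^0$ changes them by $o_p(1)$. The entries of the resulting averages have variance $O(1/m_v)$, by Assumption 3 and Lemma B.2(c). Their means are $\Sigma_v$ and, since the scores are uncorrelated, $\operatorname{Var}(\sqrt{m_v}S_v)$. The latter converges to $\Omega_v$, because $\sqrt{m_v}S_v$ has bounded fourth moments. Now apply Theorem 2. ∎

**Proof of Remark 1.** Put $p=p_1p_2\to\infty$, and let $\sigma_i^2$ be the error variance in row $i$. Assumptions 1–4 hold with $J=11$. By the proof of Lemma C.1, the MLE is uniformly consistent and satisfies the unpenalized first-order conditions w.p.a.1.

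Let $\hat z=\hat c\otimes\hat r$ and $\hat\Gamma=T^{-1}\sum_t\operatorname{vec}(X_t)\operatorname{vec}(X_t)'$. Those conditions give $\hat F_t=\hat z'\operatorname{vec}(X_t)/p$ and
$$
\hat r_i\cdot\frac1T\sum_t\hat F_t^2=\frac1{p_2\,p}\sum_j\hat c_j(\hat\Gamma\hat z)_{ij}.
$$
Bernstein's inequality shows that $\hat\Gamma$ differs entrywise from $\mathbf 1\mathbf 1'+I_{p_2}\otimes\operatorname{diag}(\sigma_i^2)$ by $O_p(\sqrt{\log p/T})=o_p(1/p)$, uniformly. The right side is therefore a quantity not depending on $i$, plus $\sigma_i^2\hat r_i/p+o_p(1/p)$. Subtracting the equations for $i=1$ and $i=2$, and using consistency, gives the claim. ∎

### F. Proof of Theorem 3

In the constructions below, the entries of the parameter vector being estimated are positive. We may therefore replace the entries of its estimator by their absolute values, which does not increase the loss.

**Step 1: the parametric term.** We use Assouad's argument. Take independent entries and $c_j=F_t=1$. Pair the rows, and give each pair the loadings $(\sqrt{1+\omega\varepsilon},\sqrt{1-\omega\varepsilon})$ with its own sign $\omega$. An unpaired row has loading $1$. Then (4) holds and $\kappa=0$.

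Changing one sign changes $2p_2T$ means by at most $2\varepsilon$ each, so the Kullback–Leibler divergence is at most $Kp_2T\varepsilon^2$. Take $\varepsilon$ to be a small constant times $(p_2T)^{-1/2}$. Pinsker's inequality then bounds the total variation distance by $1/2$.

Let the signs be independent and uniform. Guess each sign by rounding the first estimated loading of its pair to the nearer of its two possible values. Each guess is wrong with probability at least $1/4$. So, with probability at least $1/8$, at least one eighth of the guesses are wrong. Each wrong guess contributes at least $\varepsilon^2/4$ to $\|\check r-r^0\|^2$.

This gives the term $1/(p_2T)$ in (i). Pairing columns or times instead gives $1/(p_1T)$ and $1/(p_1p_2)$. The last bound already proves (i) for $f$, since $p_1p_2=L^2$.

**Step 2: one distribution with two sets of loadings.** Let $0\le\tau\le1/L$. Let $\phi_t$ be uniform on the circle and $\eta_t$ be standard normal, all independent, and put $\psi_t=\phi_t+\tau\eta_t$ modulo $2\pi$. Let $I$ consist of the first $\lfloor p_1/2\rfloor$ rows. Given all these variables, draw $x_{ijt}\in\{-A,A\}$ independently with mean
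$$
\cos\phi_t\quad(i\in I),\qquad \cos\psi_t\quad(i\notin I).
$$
Call the resulting law of the data $\bar P$.

First condition on $(\phi_t)$. With $\varrho=e^{-\tau^2/2}$, we have $E(\cos\psi_t\mid\phi_t)=\varrho\cos\phi_t$. The conditional law therefore has marginals (8), with
$$
c_j=1,\qquad F_t=\nu\cos\phi_t,\qquad r_i^{[1]}=\begin{cases}1/\nu,&i\in I,\\ \varrho/\nu,&i\notin I,\end{cases}
$$
where $\nu^2=\alpha+(1-\alpha)\varrho^2$ and $\alpha=|I|/p_1\in[1/3,1/2]$. Assumption 1 holds whenever $T^{-1}\sum_t\cos^2\phi_t\ge1/4$, an event whose probability tends to one. Also, $r_i^{[1]}\ge1$ on $I$, while $1/2\le r_i^{[1]}\le(1+\tau^2/3)^{-1/2}$ outside $I$.

Now condition on $(\psi_t)$ instead. Each $\psi_t$ is uniform and independent of $\eta_t$, and $\phi_t=\psi_t-\tau\eta_t$. We obtain the same description with the two groups of rows exchanged. Call its loadings $r^{[2]}$. Both loading vectors are nonrandom, and
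$$
|r_i^{[1]}-r_i^{[2]}|\ge1-(1+\tau^2/3)^{-1/2}\ge\tau^2/8\qquad\text{for every }i. \tag{F.1}
$$

**Step 3: the dependence condition.** Condition on $(\phi_t)$; the other case is symmetric. Different slices are then independent. Every $l_a^{(d)}$ is an affine function of the binary variable $x_a$, with bounded coefficients. It therefore suffices to bound cumulants of the $x_a$ within a slice.

For smooth functions $u_1,\dots,u_q$ that are bounded together with each of their derivatives,
$$
\operatorname{cum}\big(u_1(\tau\eta_t),\dots,u_q(\tau\eta_t)\big)=O(\tau^{2(q-1)}). \tag{F.2}
$$
Indeed, the left side is smooth in $\tau$ with bounded derivatives. Its Taylor coefficient of order $e$ is a linear combination of the cumulants $\operatorname{cum}(\eta_t^{e_1},\dots,\eta_t^{e_q})$ with $e_1+\dots+e_q=e$. For a Gaussian variable, the second identity in Appendix B involves only pairings. Connecting $q$ products takes at least $q-1$ pairs, so these coefficients vanish for $e<2(q-1)$.

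The law of total cumulance (Brillinger, 1969) states that
$$
\operatorname{cum}(x_{a_1},\dots,x_{a_k})=\sum_{\mathcal P}\operatorname{cum}\Big(\operatorname{cum}\big((x_{a_e})_{e\in B}\mid\eta_t\big):B\in\mathcal P\Big),
$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$. By conditional independence, an inner cumulant vanishes unless all its cells coincide. When they coincide, it is a polynomial in $\cos\phi_t$ or $\cos(\phi_t+\tau\eta_t)$.

If the tuple contains $d$ distinct cells, every contributing partition thus has at least $d$ blocks. By (F.2), the cumulant is $O(\tau^{2(d-1)})$. For fixed $a_1$, a slice contains at most $KL^{2(d-1)}$ such tuples. Summing over $d$, and using $L\tau\le1$, verifies Assumption 3 and gives $\kappa\le K_0L^2\tau^2$ for a constant $K_0\ge1$. Choose
$$
\tau^2=\frac{\kappa_0}{K_0L^2}.
$$

**Step 4: conclusion.** We have written $\bar P$ as a mixture in two ways, once with loadings $r^{[1]}$ and once with loadings $r^{[2]}$. In each mixture, the components outside $\mathcal M(\kappa_0)$ have total weight $o(1)$.

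By (F.1) and the triangle inequality, there is an $e\in\{1,2\}$ with
$$
\bar P\big(p_1^{-1/2}\|\check r-r^{[e]}\|\ge\tau^2/16\big)\ge1/2 .
$$
Some component of the $e$th mixture belongs to $\mathcal M(\kappa_0)$ and gives this event probability at least $1/2-o(1)$. Taking the larger of this bound and the bound from Step 1 proves (i) for $r$. Exchanging rows and columns proves it for $c$.

For (ii), consider the midpoint of $r_i^{[1]}$ and $r_i^{[2]}$. Under $\bar P$, the variable $|\check r_i|$ lies weakly on one side of it with probability at least $1/2$. Choose the mixture whose loading lies on the other side, and select a component as before. By (F.1), the error then has a fixed sign and magnitude at least $\tau^2/16$, with probability at least $1/2-o(1)$.

Finally, the selected laws have independent slices and bounded fourth moments of the normalized slice sums, and the variance of $\sqrt{p_2T}\,S_i$ is bounded below. If $p_1\to\infty$, Lyapunov's theorem shows that they also satisfy Assumption 5 along a subsequence. ∎
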